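# Dilation One Embedding of Large Ternary Trees and Quadtrees into Their Optimal Crossed Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree computation runs on a parallel machine through an embedding of the tree into the machine's network. Selmi, Zerarka and Cheriet gave a dilation two embedding of the complete ternary tree with $n>8$ levels into the crossed cube of dimension $2n-4$. We prove that, for all sufficiently large $n$, this tree is a subgraph of its optimal crossed cube, the smallest one with enough vertices. The same holds for the full quadtree. More generally, for each fixed $t\ge3$ and all sufficiently large $n$, the minimum dilation of the complete $t$-ary tree with $n$ levels in its optimal crossed cube is exactly $\lfloor\frac38\log_2t\rfloor+1$. For each smaller dilation, we determine the least possible dimension asymptotically.

## 1 Introduction

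An interconnection network is judged partly by how cheaply it simulates other structures. The dilation of a simulation measures its communication delay, and the expansion measures how many processors it needs.

Quadtrees are a standard representation of images and spatial data. Keeping only three of the four children of each node gives the complete ternary tree, which Selmi, Zerarka and Cheriet [1] call the particular sub-quadtree $PQT_n$.

Tree embeddings are well studied in hypercubes. Bhatt, Chung, Leighton and Rosenberg [2] embedded bounded-degree trees with constant dilation and expansion. For the complete ternary tree of height $h$, Gupta, Nelson and Wang [3] obtained dilation three, and Choudum and Lavanya [4] obtained dilation two in dimension at most $\lceil1.6h\rceil+1$. The latter paper records Havel's conjecture that dilation two is possible in the optimal hypercube.

The crossed cube $CQ_m$ of Efe [5] has the order and degree of the hypercube and about half its diameter. Kulasinghe and Bettayeb [6] showed that complete binary trees are subgraphs of their optimal crossed cubes, and Abuelrub [7] gave embedding schemes for quadtrees. The work closest to ours is [1], which embeds $PQT_n$ with dilation two into $CQ_{2n-4}$ for $n>8$. Its expansion grows like $(4/3)^n$.

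This paper makes dilation and dimension optimal together. For fixed $t\ge3$ and all sufficiently large $n$, Theorem 1 shows that the minimum dilation of the complete $t$-ary tree with $n$ levels in its optimal crossed cube is $\lfloor\frac38\log_2t\rfloor+1$. This equals one exactly when $t\le6$. Some restriction on $n$ is necessary, since $PQT_2=K_{1,3}$ is not a subgraph of the four-cycle $CQ_2$. We do not compute the threshold on $n$.

Section 2 gives the definitions. Section 3 constructs the embedding and proves its optimality. Section 4 concludes.

## 2 PRELIMINARIES

### 2.1 Definition 01

Fix $t\ge3$. The nodes of the complete $t$-ary tree $T_n$ are the words over $\{0,\dots,t-1\}$ of length less than $n$. The children of a word are its extensions by one digit, and its *depth* is its length. Thus $|T_n|=(t^n-1)/(t-1)$. The cases $t=3$ and $t=4$ are $PQT_n$ and the quadtree $QT_n$.

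### 2.2 Definition 02 [5]

The vertices of $CQ_m$ are the binary strings $u_{m-1}\dots u_0$. *Pair $i$* of a vertex is $(a_i,b_i)=(u_{2i},u_{2i+1})$. If $m$ is odd, the highest pair has only its $a$-bit. Unfolding Efe's recursive definition, a neighbour of a vertex is obtained by the following *move*:

- flip one bit, in some pair $i$;
- apply $\phi(a,b)=(a,a+b)$ to every pair $j<i$.

### 2.3 Definition 03

A (one-by-one) *embedding* is an injective map from the nodes of a tree to the vertices of a host graph. Its *dilation* is the largest distance between the images of adjacent nodes. Its *expansion* is the order of the host divided by that of the tree. The *optimal* crossed cube or hypercube for $T_n$ has dimension $\lceil\log_2|T_n|\rceil$.

### 2.4 Notations

Bits and bit vectors are added modulo 2. We write $|x|$ for the Hamming weight of $x$, and $x_A$ for its restriction to a set $A$ of coordinates. Binary notation identifies $\mathbb F_2^\kappa$ with $\{0,\dots,2^\kappa-1\}$, and an *interval* is a set of consecutive integers.

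Put $\gamma=\log_2t$ and
$$g(\theta)=\theta\log_23-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)\qquad(0<\theta\le\tfrac34),$$
with $g(\theta)=2$ for $\theta\ge\frac34$. We use the standard estimates
$$\sum_{i\le\theta k}\binom ki3^i\le2^{g(\theta)k},\qquad \sum_{\theta k/2\le i\le\theta k}\binom ki3^i=2^{(g(\theta)+o(1))k},\tag{1}$$
the second for fixed $\theta\in(0,1)$. If $\theta>\frac34$, the second sum is $(1-e^{-\Omega(k)})4^k$ by the Chernoff bound. Implied constants depend only on $t$ and on the parameters $d,\theta$ fixed below.

## 3 MINIMUM DILATION EMBEDDING OF LARGE COMPLETE TREES INTO CROSSED CUBES

The argument has four steps:

- Estimate the spare room in $CQ_m$ and the size of its balls.
- Embed the top levels of the tree, spreading their last level almost evenly over small hypercubes contained in $CQ_m$.
- Pack the bottom levels into these hypercubes.
- Join the two parts and compare with the lower bound.

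### 3.1 Dimension of $CQ_m$

We use Baker's theorem on linear forms in logarithms [8] in the following form. For positive rationals $\xi_1,\dots,\xi_s$ there is a constant $C$ such that $|\prod\xi_i^{k_i}-1|\ge k^{-C}$ whenever $k\ge2$, the integers $k_i$ satisfy $|k_i|\le k$, and the product is not 1.

**Lemma 1.** There is a constant $C$ such that, for large $n$ and $m=\lceil\log_2|T_n|\rceil$, we have $|T_n|\le(1-m^{-C})2^m$.

**Proof.** Let $x=t^n(t-1)^{-1}2^{-m}$. Since $t-1\ge2$ is coprime to $t$, we have $x\ne1$. As $n\le m$, Baker's theorem gives $|x-1|\ge m^{-C}$. Also $|T_n|2^{-m}<x\le1+2^{-m}$. For large $m$ this forces $x\le1-m^{-C}$. ∎

The next proof compares two vertices from the highest pair down, as in the routing algorithms of Efe [5] and of Chang, Sung and Hsu [9].

**Lemma 2.** A ball of radius $\rho$ in $CQ_m$ has at most $2^m\Pr[\mathrm{Bin}(\lfloor m/2\rfloor,\frac34)\le\rho]$ vertices.

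**Proof.** Let $u^{(i)},v^{(i)}$ be the pairs of two vertices $u,v$. From the highest pair down, put $\Delta_i=\sum_{l>i}\delta_l$, and put $\delta_i=0$ if $v^{(i)}=\phi^{\Delta_i}(u^{(i)})$ and $\delta_i=1$ otherwise.

Suppose that a walk from $u$ to $v$ makes $n_i$ moves in pair $i$. We show by downward induction that $\sum_{l\ge i}n_l\ge\Delta_i+\delta_i$. This is clear if $\sum_{l>i}n_l>\Delta_i$. Otherwise $\sum_{l>i}n_l=\Delta_i$, and then $n_i=0$ implies $\delta_i=0$, as required.

Thus $\operatorname{dist}(u,v)\ge\sum\delta_i$. For fixed $u$ and uniformly random $v$, the $\delta_i$ of the complete pairs are independent, and each equals 1 with probability $\frac34$. ∎

### 3.2 One-by-one embedding of the top levels

Let $m$ be large and $B=\lceil(\log_2m)^2\rceil$. Call pairs $0,\dots,NB$ *lower* and the others *upper*. Here $N$ is any integer for which the number $w=m-2NB-2$ of upper bits satisfies $2\le w\le\sqrt m$. In particular $N>2w$. Divide pairs $1,\dots,NB$ into blocks $X_1,\dots,X_N$ of $B$ pairs each.

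We replace the bits $b_i$ by new bits $c_i$. From the highest pair down, define in $\mathbb F_2$
$$P_i=\sum_{l>i}\chi_l,\qquad c_i=b_i+a_iP_i,\qquad \chi_i=\begin{cases}a_i+c_i&\text{if pair $i$ is upper},\\ \mathbf 1[(a_i,c_i)\ne(0,0)]&\text{if pair $i$ is lower}.\end{cases}$$
An incomplete highest pair has no $c$-bit, and there $\chi_i=a_i$. This change of coordinates is triangular, hence bijective. From now on pair $i$ means $(a_i,c_i)$. The *parity* of a vertex is $\chi=\sum_i\chi_i$.

**Lemma 3.** Each of the following changes, with all other new coordinates kept fixed, is a move of $CQ_m$:

- (E1) flip an upper $c$-bit;
- (E2) flip an upper bit $a_i$, provided $P_i=0$;
- (E3) change a lower pair $i$ from $(0,0)$ to $(0,1)$ or to $(1,P_i)$;
- (E4) add $(0,1)$ or $(1,P_0)$ to pair 0.

**Proof.** The moves flipping $b_i$ and $a_i$ add $(0,1)$ and $(1,P_i)$ to $(a_i,c_i)$, respectively, and fix the higher pairs. This proves (E4). In (E1)–(E3) the bit $\chi_i$ flips. By downward induction on $j<i$, the bit $P_j$ flips while $b_j$ increases by $a_j$, so $c_j$ and $\chi_j$ are unchanged. ∎

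A *fibre* is a class of vertices that agree outside the upper $c$-bits. By (E1), each fibre carries a hypercube on these bits, and $\chi$ gives its bipartition.

Let $A,F,G$ be disjoint sets of upper $c$-bits, where $A$ contains the highest $c$-bit, called the *switch*. Let $\nu$ be the number of upper $c$-bits outside $G$. Fix an integer $d\ge1$ and $\theta\in(0,1)$ with
$$\gamma\theta<d\,g(\theta).\tag{2}$$

**Lemma 4.** For large $m$ there is an integer $\alpha$, with $B^2\le\alpha\le B^{O(1)}$, such that the following holds. For every choice of $N,A,F,G$ as above with $|A|=\alpha$, there are positive integers $L,M$ satisfying
$$L=\Big(\frac{g(\theta)}{2\gamma}+o(1)\Big)m,\qquad M\le2^{O(B)},\qquad t^L\le2^{m-\nu+O(B)},\tag{3}$$
$$2M\le(1+e^{-\Omega(B)})\,t^L2^{\nu-m}\qquad\text{if }\theta>\tfrac34.\tag{4}$$
Moreover, for every map $\psi:\mathbb F_2^G\to\mathbb F_2^F$, the tree $T_{L+1}$ has an embedding into $CQ_m$ of dilation at most $d$ such that:

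- (a) leaves in the same fibre with the same $G$-part have distinct $A$-parts, and at most $M$ of them have any one parity;
- (b) in a fibre containing a leaf, every used vertex $x$ satisfies $|x_F+\psi(x_G)|<t$.

**Proof.** By (2), choose an integer $K\ge4$ and $\varepsilon>0$ with
$$(1+2/K)\,\theta/d+2\varepsilon<g(\theta)/\gamma,\tag{5}$$
and put $D=d(t+t^2+\dots+t^K)$. The root is mapped to the zero vertex.

**Stages.** There are stages $0,\dots,N+1$. List the upper $a$-bits from lowest to highest, followed by the bits of $G$. For $1\le j\le N$, the *active items* of stage $j$ are the pairs of $X_j$ and the $j$th bit of this list, if there is one. They are zero before stage $j$ and never change after it.

A *$j$-cell* is a class of vertices that agree on the active items of stages $1,\dots,j$. An *$(N+1)$-cell* is obtained from an $N$-cell by also fixing pair 0 and the parity.

For $1\le j\le N$, let $\Omega_j$ be the set of assignments to the active items that have between $\theta B/2$ and $\theta B$ nonzero pairs. Let $\Omega_{N+1}$ consist of the eight values of pair 0 together with the parity. Put $\Pi_j=|\Omega_1|\cdots|\Omega_j|$ and $\Pi_0=1$.

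For $0\le j\le N$, let $L_j$ be the least integer with $t^{L_j}\ge2^{4B}\Pi_j$, and let $L=L_{N+1}=L_N+B$. Stage 0 embeds depths $0,\dots,L_0$. Stage $j\ge1$ embeds the next $\ell_j=L_j-L_{j-1}$ depths. By (1),
$$\ell_j=(g(\theta)/\gamma+o(1))B\qquad(1\le j\le N),$$
and $L_0$ and all $\ell_j$ are at most $3B$.

For a small constant $c>0$ and $\eta=e^{-cB}$, we maintain the following invariant:
$$\text{each $j$-cell receives at most }M_j:=(1+\eta)^jt^{L_j}/\Pi_j\text{ nodes of depth }L_j.\tag{6}$$
Since $(1+\eta)^{N+1}=1+e^{-\Omega(B)}$, we have $2^{4B}\le M_j\le2^{5B}$ for $j\le N$.

At the start of stage $j\ge1$, consider the nodes $u$ of depth $L_{j-1}$ in one $(j-1)$-cell. Give them distinct *indices* of $5B$ bits. Also give them *targets* in $\Omega_j$, using each target at most
$$\mu_j=\lceil M_{j-1}/|\Omega_j|\rceil\le(1+2^{-B})M_{j-1}/|\Omega_j|$$
times. During the stage, all descendants of $u$ share its target.

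**Labels.** Each node $v$ gets a label $\operatorname{lab}(v)\in\mathbb F_2^J$, where $J=11B+6B\lceil\gamma\rceil$. The label consists of a clock and two registers, numbered 0 and 1. The clock has $B$ bits and holds the depth of $v$ in Gray code, so consecutive depths differ in one bit. Each register has an index field of $5B$ bits and a history field with room for $3B$ digits. Unused positions are zero.

In stage 0, the history field of register 0 holds the word $v$. In stage $j\ge1$, let $u$ be the ancestor of $v$ of depth $L_{j-1}$. The registers evolve from those of $u$ as follows.

- The history field of register $j\bmod2$ holds the digits leading from $u$ to $v$.
- During the first $\lfloor\ell_j/2\rfloor$ levels, the index of $u$ is written into that register, $O(1)$ bits per level.
- During the remaining levels, the other register is cleared, $O(1)$ bits per level.

The labels of a parent and a child differ in $O(1)$ bits. We claim that
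$$\text{a node of stage $j$ is determined by its label and, if $j\ge1$, its $(j-1)$-cell.}\tag{7}$$
This is clear for $j=0$. For $j\ge1$, the clock and history give the path from $u$ to $v$. If the index is complete, it identifies $u$ within the cell. Otherwise the other register is intact and gives $\operatorname{lab}(u)$, which identifies $u$ by induction.

Choose a constant $q\ge2$ such that labels change in at most $q$ bits over $K+1$ levels, and put $\alpha=1+\sum_{i=1}^q\binom Ji$. Define a linear map $\Lambda:\mathbb F_2^A\to\mathbb F_2^J$ by sending the switch to zero, and the other unit vectors bijectively to the nonzero vectors of weight at most $q$.

**Clusters.** Some nodes will be *marked*. The image $x$ of a marked node $v$ satisfies $\Lambda(x_A)=\operatorname{lab}(v)$. The root is marked.

Each marked node $v$ is the root of a subtree of depth at most $K$, called its *cluster*. The cluster is embedded injectively by moves that keep $\Lambda(x_A)$ fixed. Every child $v'$ of a cluster node that lies outside the cluster is marked. It is reached from its parent by the *recording move*, which flips the bit of $A$ corresponding to $\operatorname{lab}(v)+\operatorname{lab}(v')$. This vector has weight at most $q$, and it is nonzero because the clocks differ.

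A cluster is *trivial* if it consists of $v$ alone. Clusters rooted at depths less than $L_0$, or at depth $L$, are trivial. A cluster rooted at a depth in $[L_{j-1},L_j)$ follows the rules for stage $j$ below and is cut off at depth $L_j-1$. Thus all nodes of depth $L_j$ are marked.

Any map built in this way is injective. Indeed, if two nodes have the same image, their cluster roots have the same label. These roots therefore belong to the same stage $j$, and for $j\ge1$ they lie in the same $(j-1)$-cell. By (7) they coincide, and each cluster is embedded injectively.

We now give the rules and prove (6) by induction on $j$.

**Base.** For $j=0$ there is one cell, and (6) holds with equality.

**Induction hypothesis.** Suppose that (6) holds for $j-1$. There are two cases.

**Case a: $j\le N$.** An active item is *pending* if it is still zero and its target value is nonzero. A pending pair $i$ is *available* if its target value is $(0,1)$ or $(1,P_i)$. The *error* of a vertex $x$ is $x_F+\psi(x_G)$. At a marked node $v$, apply the first rule that fits.

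- (R1) If $j>w$, the depth of $v$ is $L_{j-1}$, and the error has weight at least $t$, the cluster consists of $v$ and its children. The children correct $t$ different erroneous bits of $F$, one each.
- (R2) If at least $2D$ pairs are pending and at least $D$ are available, the cluster is the complete subtree of depth $K$. List $D$ available pairs in increasing order, and hand them out, $d$ at a time, to the non-root nodes in breadth-first order. Each node is reached from its parent by setting its $d$ pairs to their target values, in increasing order.
- (R3) If at least $2D$ pairs are pending, the cluster is trivial.
- (R4) If some item is pending, choose one. The cluster is the path $v,v0$ or $v,v0,v00$. It flips the switch if necessary, and then sets this item to its target value.
- (R5) Otherwise the cluster is trivial.

In (R2), changing pair $i$ affects $P_l$ only for $l<i$, so every step is a move (E3). Distinct nodes have changed distinct sets of pairs, so the cluster is injective.

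In (R4), flipping the switch makes an unavailable pair available. If the item is an upper bit $a_i$ with $P_i=1$, then some higher $c$-bit is nonzero, because all higher $a$-bits are still zero. Hence the switch lies above pair $i$, and flipping it permits (E2). A bit of $G$ can always be flipped.

Follow any downward path from a node $u$ of depth $L_{j-1}$. Rule (R1) costs at most two levels. After (R3), the recording move flips $P_i$ for every lower pair, so more than $D$ pairs become available and (R2) applies next. Thus, while at least $2D$ pairs are pending, $dK$ of them are settled within $K+2$ levels. By (5), the path reaches a marked node with fewer than $2D$ pending pairs within
$$2+(K+2)\frac{\theta B}{dK}\le\ell_j-\varepsilon B$$
levels. From then on at most $2D$ items are pending.

Now choose the path uniformly at random. After that node it meets at least $\lfloor\varepsilon B/3\rfloor$ uncut clusters. As long as an item is pending, each of them settles one with conditional probability at least $t^{-2}$. Hence the proportion of descendants of $u$ at depth $L_j$ that miss their target is at most
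$$\Pr[\mathrm{Bin}(\lfloor\varepsilon B/3\rfloor,t^{-2})<2D]=e^{-\Omega(B)}.$$

Every such descendant differs from its target in at most $2D$ items. So only $B^{O(1)}$ targets contribute to a given $j$-cell, and all but one of them contribute only nodes that missed. The cell therefore receives at most
$$\mu_jt^{\ell_j}\big(1+B^{O(1)}e^{-\Omega(B)}\big)\le M_j\tag{8}$$
nodes, if $c$ is small enough.

**Case b: $j=N+1$.** The *state* of a node $v$ consists of pair 0 and the bit $\chi+L-\operatorname{depth}(v)\bmod2$. Recording moves and the switch preserve the state. By (E4), pair 0 can be changed to any other value in at most two moves, using the switch first if necessary. This changes the second part of the state exactly when the old and new values are both nonzero.

Suppose that pair 0 differs from its target value. It can go there directly or through one third value. Take the third value to be zero if both ends are nonzero, and nonzero otherwise. The two routes have opposite effects on the second part of the state. So one of them reaches the target state, along a path of at most four moves with distinct vertices. The rules are:

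- if pair 0 is wrong, the cluster follows this path along $v,v0,v00,\dots$;
- if only the second part is wrong, the cluster is $v,v0$ and adds $(0,1)$ to pair 0;
- if the state is right, the cluster is trivial.

Two consecutive clusters occupy at most ten levels, and they bring a random path to the target state with probability at least $t^{-5}$. Thus a proportion $e^{-\Omega(B)}$ of the descendants miss their target. There are eight targets, so (8) holds again. This completes the induction.

**The stated properties.** Put $M=\lfloor M_{N+1}\rfloor$. An $(N+1)$-cell fixes $m-\nu$ bits and the parity, so $\Pi_{N+1}\le2^{m-\nu+1}$. If $\theta>\frac34$, then $\Pi_{N+1}\ge(1-e^{-\Omega(B)})2^{m-\nu+1}$. Together with $NB=(\frac12+o(1))m$ and $M_{N+1}=(1+\eta)M_Nt^B/8$, these facts give (3) and (4). Neither $L$ nor $M$ depends on $\psi$.

The leaves considered in (a) are marked and lie in one $N$-cell, so (a) follows from (6) and (7).

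For (b), note that the $G$-part is fixed after stage $w$. Rule (R1) then lowers the weight of the error by one in each stage, until it is less than $t$. This is achieved by the end of stage $2w\le N-1$. Every leaf has at least $\theta B/2-2D>0$ nonzero pairs in $X_N$, whereas nodes of depth at most $L_{N-1}$ have none. Hence a fibre containing a leaf contains only deeper nodes, and (b) follows. ∎

### 3.3 Dilation one embedding of the bottom levels

We use the classical syndrome construction of coding theory, as for Hamming codes: a linear map projects a hypercube onto a Cayley graph, and trees in that graph lift to the hypercube. Each generator costs one coordinate, so we need labellings with few generators. The *differences* of a labelling $\lambda$ of a tree by bit vectors are the sums $\lambda(v)+\lambda(v')$ over its edges $vv'$.

**Lemma 5.** Let $H$ be a rooted tree with at most $\Delta$ children per node. Suppose that its nodes are divided into $s$ classes, with the root alone in its class, and that any two nodes of one class have equally many children in each class. Let $U\subseteq\mathbb F_2^\kappa$ be a union of at most $e$ intervals, where $e\ge1$ and $|U|\ge|H|-1$, and let $x_0\in\mathbb F_2^\kappa\setminus U$.

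Then $H$ has an injective labelling with at most $2e(2\kappa+1)s\Delta$ differences that sends the root to $x_0$, the other nodes into $U$, and each class onto a union of at most $e$ intervals.

**Proof.** We first show, by induction on $\kappa$, that two intervals of equal length have a bijection $\varphi$ for which $x+\varphi(x)$ takes at most $2\kappa+1$ values. This is clear for $\kappa=0$. Otherwise, choose equally many consecutive sets $\{2i,2i+1\}$ in both intervals, leaving at most two points in each. Match these sets by induction, preserving the last bit, and match the remaining points arbitrarily.

Two unions of at most $e$ intervals with equal total size can be cut into at most $2e$ pairs of intervals of equal length. So they have a bijection with at most $2e(2\kappa+1)$ such values.

Give each non-root class $\mathcal C$ the set $U_{\mathcal C}$ of the next $|\mathcal C|$ elements of $U$, and give the root class $\{x_0\}$. Number the children so that the class of an $i$th child depends only on $i$ and the class of its parent. For each non-root class $\mathcal C'$, cut $U_{\mathcal C'}$ into consecutive parts $U_{\mathcal C,i}$ of size $|\mathcal C|$, one for each $(\mathcal C,i)$ whose children lie in $\mathcal C'$.

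Take bijections $\varphi_{\mathcal C,i}:U_{\mathcal C}\to U_{\mathcal C,i}$ as above, and label the $i$th child of $v\in\mathcal C$ by $\varphi_{\mathcal C,i}(\lambda(v))$. A non-root label determines $i$ and the label of the parent, so $\lambda$ is injective. By counting, it maps $\mathcal C$ onto $U_{\mathcal C}$. At most $s\Delta$ bijections were used. ∎

**Lemma 6.** For every large integer $\alpha$ there are integers $\beta=O(\alpha)$ and $\Gamma=\alpha^{O(1)}$ with the following property. Let $Q$ be a hypercube whose coordinates are divided into sets $A,A',\{\star\},F,G$, where
$$|A|=\alpha,\quad|A'|=\alpha+1,\quad|F|=\beta,\quad|G|\ge\Gamma.$$
Put $\nu=2\alpha+2+\beta$. Let $M,r$ be positive integers with
$$M\le2^\alpha,\qquad2M|T_r|\le(1-2^{-\alpha})2^\nu.\tag{9}$$
Then there is a map $\psi:\mathbb F_2^G\to\mathbb F_2^F$ for which $Z=\{x\in Q:|x_F+\psi(x_G)|<t\}$ satisfies the following.

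Suppose that $S\subseteq Z$, that elements of $S$ with the same $G$-part have distinct $A$-parts, and that at most $M$ of these have any one weight parity. Then $Q$ contains disjoint copies of $T_r$, one rooted at each element of $S$, that meet $Z$ only in their roots.

**Proof.** Write the vertices of $Q$ as $(z,y)$, with $y\in\mathbb F_2^G$ and $z\in V=\mathbb F_2^\nu$. Let $R\le V$ be the subspace on the coordinates $A\cup A'\cup\{\star\}$. Put $\ell=2\alpha+t$. By the Chernoff bound, choose an integer $h$ with $\alpha\le h=O(\alpha)$ and
$$\Pr[\mathrm{Bin}(h,1/t)<\ell]\le2^{-6\alpha}.$$

Put $\kappa=\lceil\log_2|T_{2h+1}|\rceil\ge2\alpha$ and $\beta=(2t-1)\kappa$. Let $\operatorname{rep}:\mathbb F_2^\kappa\to\mathbb F_2^F\le V$ repeat a word $2t-1$ times, and let $\mathcal E$ be the set of vectors of $\mathbb F_2^F$ of weight less than $t$. Then $|\mathcal E|=\alpha^{O(1)}$, and the sets $\operatorname{rep}(x)+\mathcal E$ are pairwise disjoint. The subspace $V_0=R+\operatorname{rep}(\mathbb F_2^\kappa)$ has size $2^{\nu-(2t-2)\kappa}\le2^{\nu-8\alpha}$.

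**Step 1: labelling the first levels.** In $T_{2h+1}$, call an edge $v$–$v0$ a *routing edge* if $v0$ has even depth and fewer than $\ell$ routing edges lie above $v$. Let $p(v)$ count the routing edges between the root and $v$. No two routing edges meet, and none meets the root.

Contract each routing edge into its upper end, and classify the remaining nodes by depth and $p$. There are $O(\alpha^2)$ classes and at most $2t-1$ children per node. Lemma 5, with $x_0=0$ and $U=\{1,\dots,2^\kappa-1\}$, gives a labelling $\lambda$ with $\alpha^{O(1)}$ differences. Regard it as a labelling of $T_{2h+1}$. Two distinct nodes then have the same label only if a routing edge joins them, and only the root has label 0.

Let $Y_1$ and $Y_0$ be the label sets of the leaves with $p=\ell$ and $p<\ell$, respectively. They are disjoint. Each is the image of $O(\alpha)$ whole classes, hence a union of $O(\alpha)$ intervals. Also $|Y_1|\le t^{2h}$ and $|Y_0|\le2^{-6\alpha}t^{2h}$.

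Let $I$ be the interval $\{0,\dots,2M-1\}$ of $\mathbb F_2^{A'}\le V$, and put
$$S^*=\big(I+\operatorname{rep}(Y_1)\big)\ \cup\ \big(R+\operatorname{rep}(Y_0)+\mathcal E\big)\ \subseteq\ V_0+\mathcal E.$$
Since $|R|=2^{2\alpha+2}$, we have $|S^*|\le(1+2^{-3\alpha})2Mt^{2h}$.

Each interval involved splits into $O(\alpha)$ aligned dyadic intervals, which are affine subspaces. Therefore $S^*$ is a disjoint union of $\alpha^{O(1)}$ affine subspaces $x_i+U_i$ with $U_i\le V_0$.

**Step 2: labelling the remaining levels.** If $r\le2h+1$, omit Steps 2 and 4 and truncate the trees of Step 3. Otherwise let $H=T_{r-2h}$.

Number the cosets of $V_0$ using a basis of $V/V_0$. The cosets outside $V_0+\mathcal E$ form at most $|\mathcal E|+1$ intervals. Give each $i$ in turn the next $\lceil|U_i||H|/|V_0|\rceil$ of these cosets. There are enough of them. Indeed, $t^{2h}|H|\le|T_r|$, so by (9) the total size required, including $V_0+\mathcal E$, is at most
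$$|S^*||H|+\alpha^{O(1)}|V_0|\le\big((1+2^{-3\alpha})(1-2^{-\alpha})+2^{-7\alpha}\big)2^\nu<2^\nu.$$

Choose coordinates on $V/U_i$ whose high-order bits give the number of the $V_0$-coset. The cosets given to $i$ then form at most $|\mathcal E|+1$ intervals of $V/U_i$. Apply Lemma 5 to $H$ with these intervals, with its at most $\nu$ levels as classes, and with root label $x_i+U_i$. This gives a labelling $\lambda_i$ with $\alpha^{O(1)}$ differences.

Take a linear section $\zeta_i:V/U_i\to V$ of the quotient map. For each $u\in U_i$, label a copy of $H$ by $v\mapsto\zeta_i(\lambda_i(v))+u$. Over all $i$ and $u$, we obtain a forest $\mathcal F$ labelled injectively in $V$, with $\alpha^{O(1)}$ differences. Its root labels are exactly $S^*$, and its other labels lie outside $V_0+\mathcal E$.

**Step 3: embedding the first levels.** Let $\mathcal D\subseteq V$ consist of the differences of $\mathcal F$ and the nonzero differences of $\operatorname{rep}\circ\lambda$. We have $|\mathcal D|\le\Gamma$ for a bound $\Gamma=\alpha^{O(1)}$ that is independent of $M$ and $r$.

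Assign a separate coordinate of $G$ to each member of $\mathcal D$. Let the linear map $\sigma:\mathbb F_2^G\to V$ send each assigned unit vector to its member of $\mathcal D$, and the other unit vectors to zero. Define
$$\pi(z,y)=z+\sigma(y),\qquad\psi(y)=\sigma(y)_F.$$
Thus $Z=\{x:\pi(x)_F\in\mathcal E\}$. Nothing so far depends on $S$.

For each $y$, the set $\sigma(y)+I$ has $M$ points of each parity, and all their $A'$-parts are distinct. Give the elements $s=(z,y)$ of $S$ distinct destinations in this set, of parity $|z|+\ell$. Define a walk $W_s(0),\dots,W_s(\ell)$ in $V$ from $z$ to its destination as follows:

- use $t-1$ steps to correct $F$;
- use $\alpha+1$ steps to correct $A'$;
- use $\alpha$ steps to correct $A$.

A step with nothing to correct flips $\star$. The first $t-1$ steps suffice because $s\in Z$. At the end $\star$ is also correct, by parity.

For $v\in T_{2h+1}$, let $\tau(v)\in\mathbb F_2^G$ be the sum of the unit vectors assigned to the differences of $\operatorname{rep}\circ\lambda$ on the non-routing edges above $v$. Then $\sigma(\tau(v))=\operatorname{rep}(\lambda(v))$. For $s=(z,y)\in S$, put
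$$f_s(v)=\big(W_s(p(v)),\ y+\tau(v)\big).$$
This maps the root to $s$ and edges to edges. Moreover,
$$\pi(f_s(v))_F\in\operatorname{rep}(\lambda(v))+\mathcal E.\tag{10}$$
So only the root is mapped into $Z$, and all values $\pi(f_s(v))$ lie in $V_0+\mathcal E$. For leaves $v$, these values lie in $S^*$.

Suppose that $f_s(v)=f_{s'}(v')$. By (10), $\lambda(v)=\lambda(v')$, so $v$ and $v'$ are equal or joined by a routing edge. Hence $\tau(v)=\tau(v')$, the roots $s,s'$ have the same $G$-part, and $|p(v)-p(v')|\le1$.

If both values of $p$ are at most $t+\alpha$, the two walks still have their initial $A$-parts, so $s=s'$. Otherwise both values are at least $t+\alpha$, the walks have their final $A'$-parts, and again $s=s'$. Consecutive vertices of $W_s$ differ, so $v=v'$. Thus the maps $f_s$ are injective and have disjoint images.

**Step 4: embedding the remaining levels.** From each leaf image $x$ of Step 3, follow the tree of $\mathcal F$ with root label $\pi(x)$. Along each edge, flip the coordinate of $G$ assigned to its difference.

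The $\pi$-value of each new vertex is the label of the corresponding node of $\mathcal F$. It lies outside $V_0+\mathcal E$, so the new vertices avoid $Z$ and the vertices of Step 3. It also determines the node of $\mathcal F$, and hence the flips made since $x$. So a new vertex determines both its node and $x$, and all new vertices are distinct. ∎

### 3.4 One-by-one embedding of the whole tree

**Theorem 1.** For every $t\ge3$ there is $n_0(t)$ such that, for all $n\ge n_0(t)$, the minimum dilation of an embedding of $T_n$ into its optimal crossed cube is
$$\left\lfloor\tfrac38\log_2t\right\rfloor+1.$$
In particular, for all sufficiently large $n$, the tree $PQT_n$ is a subgraph of $CQ_{\lceil\log_2((3^n-1)/2)\rceil}$, and $QT_n$ is a subgraph of $CQ_{2n-1}$.

**Proof.** Let $m=\lceil\log_2|T_n|\rceil$.

**Upper bound.** Let $d=\lfloor3\gamma/8\rfloor+1$. Since $\frac34\gamma<2d$, condition (2) holds for some $\theta\in(\frac34,1)$. Take $\alpha$ from Lemma 4, and then $\beta,\Gamma,\nu$ from Lemma 6.

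Choose $N$ as large as possible while leaving at least $\nu+\Gamma$ upper $c$-bits. Then $w=B^{O(1)}\le\sqrt m$. Divide these bits into $A,A',\{\star\},F,G$ as in Lemma 6, with the switch in $A$. Take $L,M$ from Lemma 4.

Since $\nu\ge\alpha\ge B^2$, (3) gives $M\le2^\alpha$ and $t^L<2^{m-2}<t^{n-1}$. So $r=n-L$ is positive. By (4), Lemma 1 and the inequality $t^L|T_r|\le|T_n|$,
$$2M|T_r|\le(1+e^{-\Omega(B)})(1-m^{-C})2^\nu\le(1-2^{-\alpha})2^\nu$$
for large $m$, because $B/\log m\to\infty$. Thus (9) holds.

Take $\psi$ from Lemma 6, and embed depths $0,\dots,L$ by Lemma 4 with this $\psi$. Consider a fibre containing a node of depth $L$. By (b), all its used vertices lie in $Z$. By (a), Lemma 6 applies to the set $S$ of its nodes of depth $L$. It supplies their subtrees inside the fibre, with dilation one, using no further vertex of $Z$. Doing this in every such fibre completes the embedding.

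**Lower bound.** Suppose that an embedding has dilation $d\le3\gamma/8$. Its image lies in a ball of radius $d(n-1)\le dm/\gamma$. By Lemma 2,
$$|T_n|/2^m\le\Pr\big[\mathrm{Bin}(\lfloor m/2\rfloor,\tfrac34)\le dm/\gamma\big].\tag{11}$$

**Case a: $d<3\gamma/8$.** The right side of (11) tends to 0, while the left side exceeds $\frac12$.

**Case b: $d=3\gamma/8$.** The right side tends to $\frac12$ by the central limit theorem. Here $t^3=2^{8d}$, so $t$ is a power of two and $2^m=2t^{n-1}$. The left side is therefore at least $\frac12(1+1/t)$.

Both cases are impossible for large $n$. ∎

The function $g(\theta)/\theta$ is continuous and strictly decreasing on $(0,\infty)$. It tends to infinity at 0 and equals $\frac83$ at $\frac34$. This defines the constant in the next theorem.

**Theorem 2.** Fix integers $t$ and $d$ with $1\le d<\frac38\log_2t$, and let $\theta_0\in(0,\frac34)$ solve $g(\theta_0)/\theta_0=\gamma/d$. As $n\to\infty$, the least $m$ for which $T_n$ embeds into $CQ_m$ with dilation at most $d$ is
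$$(2d/\theta_0+o(1))\,n.$$
In particular, for fixed $t\ge7$, dilation one requires expansion exponential in $n$.

**Proof.** Every $\theta\in(0,\theta_0)$ satisfies (2). Apply Lemma 4 with $F=G=\emptyset$ and with $N$ as large as possible while leaving at least $\alpha$ upper $c$-bits. By (3), dimension $(2\gamma/g(\theta)+o(1))n$ suffices. As $\theta\to\theta_0$, the coefficient tends to $2\gamma/g(\theta_0)=2d/\theta_0$.

Conversely, given such an embedding into $CQ_m$, put $k=\lfloor m/2\rfloor$ and $\theta=d(n-1)/k$. Lemma 2 and (1) give $t^{n-1}\le2^{1+g(\theta)k}$. Hence $g(\theta)/\theta\ge\gamma/d-o(1)$, so $\theta\le\theta_0+o(1)$. This is the lower bound on $m$.

Finally, $g(\theta_0)<2$ gives $2d/\theta_0>\gamma$, so the expansion is exponential. ∎

**Remark.** For $3\le t\le6$, every tree edge in the proof of Theorem 1 is a single move (E1)–(E4), which changes at most two of the new coordinates. Reading these coordinates as hypercube addresses gives dilation at most two in the optimal hypercube, for all sufficiently large $n$. For $t=3$, this is the large-height case of the conjecture of Havel recorded in [4].

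## 4 Conclusion

For each fixed $t\ge3$ and all sufficiently large heights, Theorem 1 gives the exact minimum dilation of the complete $t$-ary tree in its optimal crossed cube. For large particular sub-quadtrees, it replaces the dilation two and exponential expansion of [1] by dilation one and expansion less than two. Theorem 2 gives the asymptotic cost in dimension of any smaller dilation.

Our proof does not identify the exceptional small heights, and it would be interesting to list them for ternary trees and quadtrees. Another question is which incomplete trees are subgraphs of their optimal crossed cubes, since Lemma 6 relies on the bottom subtrees being identical.

## References

[1] A. T. E. Selmi, M. F. Zerarka, A. Cheriet, Dilation two embedding one-by-one particular sub-quadtree into M-dimentional crossed cubes, arXiv:2208.11172 (2022).

[2] S. N. Bhatt, F. R. K. Chung, F. T. Leighton, A. L. Rosenberg, Efficient embeddings of trees in hypercubes, SIAM J. Comput. 21 (1992) 151–162.

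[3] A. K. Gupta, D. Nelson, H. Wang, Efficient embeddings of ternary trees into hypercubes, J. Parallel Distrib. Comput. 63 (2003) 619–629.

[4] S. A. Choudum, S. Lavanya, Embedding complete ternary trees into hypercubes, Discuss. Math. Graph Theory 28 (2008) 463–476.

[5] K. Efe, The crossed cube architecture for parallel computation, IEEE Trans. Parallel Distrib. Syst. 3 (1992) 513–524.

[6] P. Kulasinghe, S. Bettayeb, Embedding binary trees into crossed cubes, IEEE Trans. Comput. 44 (1995) 923–929.

[7] E. Abuelrub, Embedding interconnection networks in crossed cubes, in: Electronic Engineering and Computing Technology, Springer, 2010, pp. 141–151.

[8] A. Baker, G. Wüstholz, Logarithmic forms and group varieties, J. Reine Angew. Math. 442 (1993) 19–62.

[9] C.-P. Chang, T.-Y. Sung, L.-H. Hsu, Edge congestion and topological properties of crossed cubes, IEEE Trans. Parallel Distrib. Syst. 11 (2000) 64–80.
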